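\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Ch}{\mathsf{T}}
\title{Streaming Quantum Topological Data Analysis with Nearly Linear Depth\\ and an Unconditional Exponential Memory Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating normalized Betti numbers is a leading candidate for exponential quantum advantage on classical data. The evidence for that advantage, however, has rested on complexity assumptions and on the hardness of related problems. In this paper, we prove an advantage for Betti number estimation itself, with no complexity assumption and no quantum random access memory. The resource saved is memory, and the data are read in sequential passes. Fix an order $k\geq1$, and consider $n$ points in $\{0,1\}^{O(\log n)}$ whose Vietoris--Rips complex has bounded degree, $\Omega(n)$ simplices of order $k$, and Laplacian gap at least $(\log n)^{-C}$, where $C$ is a sufficiently large absolute constant. A noiseless quantum computer estimates the $k$th normalized Betti number to within $(\log n)^{-C}$ using $O(\log n)$ qubits, $\polylog(n)$ passes and depth $n\,\polylog(n)$. We prove that every randomized classical algorithm for this task with $p$ passes and $s$ bits of memory has $ps\geq n/\polylog(n)$, even if the points are stored in random order. Up to logarithmic factors, this is the cost of keeping the entire data set. A classical algorithm with random access to the points and their neighbor lists likewise needs $n/\polylog(n)$ queries, while $\polylog(n)$ quantum queries suffice. The main ingredient is a hardness amplification for sparse circuits on $\RR^N$ that equal $+I$ or $-I$ exactly. It keeps the dimension fixed and raises the classical query cost of finding the sign to $N/\polylog(N)$ at polylogarithmic depth.
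\end{abstract}

\section{Introduction}\label{sec:intro}
A claim of exponential quantum advantage in data analysis has to meet three objections. Loading classical data may cost as much as solving the problem. A better classical algorithm may be found. Finally, the hardness result offered as evidence may concern a more general problem than the one the algorithm solves. In this paper we give a setting in which all three objections can be answered for the estimation of Betti numbers.

\paragraph{Topological Data Analysis (TDA):}
TDA describes a point cloud by the Betti numbers $\beta_k$ of its Vietoris--Rips complex. Lloyd, Garnerone and Zanardi~\cite{lgz} gave a quantum algorithm for Betti number estimation (BNE), the task of approximating $\beta_k$ divided by the number of $k$-simplices. Ubaru, Akhalwaya, Squillante, Clarkson and Horesh~\cite{ubaru} redesigned it with the goal of a provable exponential advantage on classical input at depth linear in the number $n$ of points. Their design needs no quantum random access memory (QRAM), because the data only decide which gates are applied. Each projection onto the complex is thus a sweep over a classical list. This feature is our starting point. An algorithm that only sweeps over its data never has to store them, and lower bounds on storage can be proved unconditionally.

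The advantage claimed in~\cite{ubaru} relies on the DQC1-hardness of a generalization of BNE~\cite{gcd}. Such hardness has since been shown for counting low eigenvalues of general chain complexes~\cite{cc}, and for low-energy and persistence problems on clique complexes~\cite{lkbh,hayakawa}. These results are conditional, and they leave BNE itself open. Deciding whether a Betti number vanishes is QMA$_1$-hard~\cite{ck}, and so is presumably hard for quantum computers too. In the other direction, the analyses in~\cite{sl,berry} and the classical algorithms in~\cite{elek,apers} have narrowed the range in which an advantage is possible.

\paragraph{Unconditional separations:}
Exponential quantum savings in memory go back to Le Gall~\cite{legall} and Gavinsky et al.~\cite{gkkrw}. They are now known for maximum directed cut~\cite{kpv}, for several learning tasks on sampled data~\cite{zhao}, for entropy estimation in multi-pass streams~\cite{feng}, and in random data streams~\cite{bdj}. Closer to our methods are the separations for normalized traces. Arunachalam, Girish and Lifshitz~\cite{agl} proved an $\Omega(\sqrt N)$ classical communication bound for the trace of a product of $N\times N$ unitaries. Exponential query separations are known for cyclic Forrelation~\cite{ji,zs} and for the spectral density of graphs~\cite{lly}. For the estimation of a single amplitude, the $t$-fold Forrelation and Rorrelation problems give $2^{O(t)}$ quantum queries against $\tilde\Omega(N^{1-1/t})$ classical queries~\cite{aa,bs,ssw}.

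A nearly linear bound for BNE does not follow from these results. A normalized Betti number changes only when an \emph{exact} kernel changes, and only when the change is a noticeable fraction of the whole dimension. In addition, the Forrelation bounds stop short of $N/\polylog(N)$ when the quantum cost is polylogarithmic.

\paragraph{Our Contributions:}
We consider BNE of any fixed order $k\geq1$ for $n$ points in dimension $O(\log n)$. The complex has bounded degree and $\Omega(n)$ simplices of order $k$, and the precision and the spectral gap are $(\log n)^{-C}$ for a large absolute constant $C$. We show that $O(\log n)$ qubits and $\polylog(n)$ passes solve every such instance, while any classical algorithm with $\polylog(n)$ passes needs $n/\polylog(n)$ bits in the worst case. To our knowledge, this is the first unconditional exponential advantage for BNE that does not assume quantum access to the data. The classical bound is optimal up to logarithmic factors. The proof has three parts:
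\begin{itemize}
\item[(a)] A block encoding of the Laplacian that stores one simplex and makes $O(1)$ passes over the data. This gives the algorithm (Theorem~\ref{thm:alg}), and it uses standard tools.
\item[(b)] Circuits on $\RR^N$ with $\polylog(N)$ sparse layers that multiply to exactly $\pm I$, and whose sign takes $N/\polylog(N)$ classical queries to find (Theorem~\ref{thm:sign}). This is the main new construction.
\item[(c)] A realization of these circuits by point clouds that preserves the exact kernel and the gap, at a polylogarithmic cost in size. This gives the lower bound (Theorem~\ref{thm:main}).
\end{itemize}
The streaming advantage is in memory, since every pass takes time at least $n$. The quantum computer is assumed noiseless, and the hard point clouds are specially constructed.

\paragraph{Outline:}
Section~\ref{sec:prelim} defines the problem and the access models, and Section~\ref{sec:alg} develops the algorithm. Section~\ref{sec:analysis} states the upper and lower bounds and compares them. Appendix~\ref{app:circuits} constructs the hard circuits, and Appendix~\ref{app:main} proves the main theorem.

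\section{Preliminaries}\label{sec:prelim}
We first recall the linear algebra of TDA, and then specify how an algorithm sees its data.

\subsection{Topological Data Analysis}
Take $n$ distinct points in a metric space and a scale $\rho$. Two points are \emph{close} if their distance is at most $\rho$, and distinct close points are \emph{neighbors}. The Vietoris--Rips complex $\Gamma$ has a $k$-simplex for each set of $k+1$ pairwise close points. We write $S_k$ for the set of $k$-simplices and $\partial_k$ for the boundary map on real $k$-chains. The combinatorial Laplacian and the Betti number are
\[
\Delta_k=\partial_k^{\top}\partial_k+\partial_{k+1}\partial_{k+1}^{\top},\qquad \beta_k=\dim\ker\Delta_k .
\]
Throughout, $k\geq1$. Let $D\le n-1$ be a known \emph{degree} bound, meaning that no point has more than $D$ neighbors. We say that $\Gamma$ has \emph{gap} $\delta$ if every nonzero eigenvalue of $\Delta_k$ is at least $\delta D$. Its \emph{density} is
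\[
\zeta_k=\frac{(k+1)|S_k|}{n\binom Dk}.
\]
For $D=n-1$ this is the density $|S_k|/\binom n{k+1}$ used in~\cite{ubaru}. For fixed $D$ and $k$ it is of order $|S_k|/n$.

\paragraph{Betti number estimation:}
Given $\eps\in(0,1)$, the BNE problem is to output, with probability at least $2/3$, a number $\chi_k$ such that
\begin{equation}\label{eq:bne}
\left|\chi_k-\frac{\beta_k}{|S_k|}\right|\leq\eps .
\end{equation}

\subsection{Access to the Data}\label{ssec:model}
Each point is a string of $\ell$ bits, so $n\leq2^\ell$. We assume that closeness can be tested by a reversible circuit with $\poly(\ell)$ gates and $O(\ell)$ work bits. This holds for the Euclidean metric on $\{0,1\}^\ell$.

In the \emph{streaming model}, a pass presents the points one at a time, in an order that is the same for all passes. When a point arrives, a quantum algorithm applies a circuit chosen classically from that point. For a classical algorithm we count only the bits retained from one point to the next. Its computation and its randomness are free.

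In the \emph{query model}, the points are indexed by $1,\dots,n$. A query $i$ returns the $i$th point and the indices of its neighbors. A quantum algorithm may query in superposition.

\section{Streaming QTDA}\label{sec:alg}
Our algorithm follows the plan of~\cite{ubaru}: represent the Laplacian, sample simplices by rejection, and estimate the rank from Chebyshev moments. The difference is that a simplex is stored as the sorted list of its $k+1$ points, in place of one qubit for each point of the data set.

\subsection{Efficient Representation of $\Delta_k$}\label{ssec:rep}
For $\sigma\in S_k$, let $W(\sigma)$ list, in stream order, the points that are close to all but at most one vertex of $\sigma$. Fix two vertices of $\sigma$. Every point of $W(\sigma)$ is close to one of them, and they are neighbors of each other, so $|W(\sigma)|\leq2D$.

The list $W(\sigma)$ describes a column of $\Delta_k$ (compare~\cite[Lemma~2.3]{apers}). The diagonal entry is $k+1$ plus the number of $(k+1)$-simplices containing $\sigma$. This is the number of points close to every vertex of $\sigma$. If $\sigma'$ shares a $(k-1)$-face with $\sigma$, then $\partial_k^\top\partial_k$ has entry $\pm1$ at $(\sigma',\sigma)$, and $\partial_{k+1}\partial_{k+1}^\top$ cancels it exactly when $\sigma\cup\sigma'$ is a simplex. Hence the nonzero off-diagonal entries are signs, and they occur at $\sigma'=\sigma-v+w$, where $w$ is close to every vertex of $\sigma$ except $v$.

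Let $R\in[2D,4D)$ be a power of two. Define $\mathcal S$ on the states $\ket{\sigma,i,z}$, with $\sigma\in S_k$, $1\le i\le R$ and $z\in\{0,1\}$, as follows.
\begin{itemize}
\item If $i>|W(\sigma)|$, flip $z$.
\item If the $i$th point $w$ of $W(\sigma)$ is close to all of $\sigma$, do nothing.
\item If $w$ is close to all of $\sigma$ except $v$, output $(\Delta_k)_{\sigma'\sigma}\ket{\sigma',i',z}$, where $\sigma'=\sigma-v+w$ and $i'$ is the position of $v$ in $W(\sigma')$.
\end{itemize}
Then $\mathcal S$ is a signed permutation with $\mathcal S^2=I$. For the isometry $V\ket\sigma=R^{-1/2}\sum_i\ket{\sigma,i,0}$ we have
\[
V^\top\mathcal SV=\tilde\Delta_k:=\Delta_k/R .
\]

To implement $\mathcal S$, we need the point at a given position of $W(\sigma)$, and the position of a given point. Either can be added modulo two to a target register in two passes. In the first pass, each arriving point that belongs to $W(\sigma)$ increments a counter. When the counter or the point matches the request, the answer and a success flag are added to the target. The second pass returns the counter to zero by decrementing it at the same points.

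Write $\mathcal S\ket y=\pm\ket{\phi(y)}$. A constant number of these lookups computes $\phi(y)$ and the sign, and erases the intermediate results. We compute $\ket y\ket{\phi(y)}$, apply the sign, and swap the registers. We then clear the second register using $\phi(\phi(y))=y$. Thus $\mathcal S$, with or without a control qubit, takes $O(1)$ passes, $O(k\ell)$ qubits and $n\,\poly(k,\ell)$ gates.

\subsection{Sampling of Simplices}\label{ssec:sample}
Choose a uniform position in the stream and a uniform $k$-subset of $\{1,\dots,D\}$. One pass fetches the point at that position. A second pass fetches its neighbors of the chosen ranks. Accept if these neighbors exist and the $k+1$ points form a simplex. Every $k$-simplex arises from exactly $k+1$ choices. A trial therefore succeeds with probability $\zeta_k$, and its output is then uniform on $S_k$.

\subsection{Stochastic Rank Estimation}\label{ssec:rank}
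We use the stochastic Chebyshev method~\cite{us}, with moments obtained by qubitization~\cite{lc}. Let $\Ch_j$ be the $j$th Chebyshev polynomial and let $\mathcal W=(2VV^\top-I)\mathcal S$. Then $V^\top\mathcal WV=\tilde\Delta_k$ and $(\mathcal W+\mathcal W^{-1})V=2V\tilde\Delta_k$. The Chebyshev recurrence gives
\begin{equation}\label{eq:cheb}
V^\top\mathcal W^jV=\Ch_j(\tilde\Delta_k).
\end{equation}
Let $K\in[8/\delta,16/\delta)$ be a power of two and let $t=\lceil\log_4(2/\eps)\rceil$. Put $j=|\sum_{i=1}^t(a_i-a_i')|$, where the $a_i,a_i'$ are independent and uniform on $\{1,\dots,K\}$. Since $(-1)^j\Ch_{2j}(\sin\varphi)=\cos(2j\varphi)$, the polynomial $\psi=\mathbb E[(-1)^j\Ch_{2j}]$ satisfies
\begin{equation}\label{eq:filter}
\psi(\sin\varphi)=\left(\frac{\sin K\varphi}{K\sin\varphi}\right)^{2t}.
\end{equation}
In particular, $\psi(0)=1$ and $0\leq\psi\leq4^{-t}\leq\eps/2$ on $[\delta/4,1]$.

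\begin{algorithm}[H]
\caption{Streaming QTDA}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} A stream of $n$ points; parameters $\rho,k,D,\eps,\delta,\zeta$.
\STATE {\bfseries Output:} An estimate $\chi_k$ of $\beta_k/|S_k|$.
\FOR{$l=1,\dots,n_v=\lceil24/\eps^2\rceil$}
\STATE {\bfseries 1.} Sample $\sigma\in S_k$ as in Section~\ref{ssec:sample}. Abort if the total number of trials exceeds $10n_v/\zeta$.
\STATE {\bfseries 2.} Sample $j$ as in Section~\ref{ssec:rank}.
\STATE {\bfseries 3.} Run the Hadamard test for $\mathcal W^{2j}$ on $V\ket\sigma$. Let $\xi_l$ be its $\pm1$ outcome times $(-1)^j$.
\ENDFOR
\STATE Return the average $\chi_k$ of the $\xi_l$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analyses}\label{sec:analysis}
We bound the error and cost of Algorithm~\ref{alg}, state the classical lower bound, and then compare the two.

\subsection{Error and Complexity Analysis}
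\begin{theorem}\label{thm:alg}
Let $k\geq1$ and $\eps,\delta,\zeta\in(0,1)$. Suppose that $n$ points of $\ell$ bits each are streamed as in Section~\ref{ssec:model}, and that their complex has degree at most $D$, gap $\delta$ and density at least $\zeta$. Then Algorithm~\ref{alg} solves BNE with
\[
P=O\left(\frac1{\eps^2}\left(\frac{\log(2/\eps)}{\delta}+\frac1\zeta\right)\right)
\]
passes, $O(k\ell)$ qubits, $O(k\ell+\log(1/(\eps\delta\zeta)))$ classical bits, and $nP\,\poly(k,\ell)$ gates.
\end{theorem}
\begin{proof}
First ignore the abort rule. By~\eqref{eq:cheb}, the $\xi_l$ are independent signs with mean $\mathrm{trace}(\psi(\tilde\Delta_k))/|S_k|$. The nonzero eigenvalues of $\tilde\Delta_k$ lie in $[\delta/4,1]$, so by~\eqref{eq:filter} this mean is within $\eps/2$ of $\beta_k/|S_k|$. Hoeffding's inequality shows that~\eqref{eq:bne} fails with probability at most $2e^{-3}<1/10$. By Markov's inequality, the algorithm aborts with probability at most $1/10$. Each Hadamard test applies $\mathcal S$ at most $2tK$ times, and the resource bounds follow from Sections~\ref{ssec:rep} and~\ref{ssec:sample}.
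\end{proof}

\subsection{Classical Lower Bound}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every fixed $k\geq1$, there are constants $D$ and $\zeta>0$ with the following property. Let $n$ be sufficiently large and put $\eps=\delta=(\log n)^{-C}$. There are a dimension $d=O(\log n)$, a scale $\rho$, and a family $\mathcal F_n$ of $n$-point subsets of $\{0,1\}^d\subset\RR^d$, whose complexes have degree at most $D$, gap $\delta$ and density at least $\zeta$, such that:
\begin{itemize}
\item[(a)] Every randomized classical streaming algorithm that solves BNE on $\mathcal F_n$ with $p$ passes and $s$ bits satisfies $ps\geq n/(\log n)^C$. This holds even if the order of the stream is drawn uniformly at random, once for all passes, and the success probability includes this draw.
\item[(b)] Every randomized classical query algorithm that solves BNE on $\mathcal F_n$ makes at least $n/(\log n)^C$ queries.
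\end{itemize}
For $k\geq2$, every member of $\mathcal F_n$ has either $\beta_k=0$ or $\beta_k>2\eps|S_k|$, and both bounds apply to deciding which.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It rests on a statement about matrix products. Let $N=2^m$, and index the standard basis of $\RR^N$ by $\FF^m$. A \emph{table} is a function $f:\FF^m\to\FF$, and $D_f$ is the diagonal matrix with entries $(-1)^{f(x)}$. A \emph{sign circuit} with input tables $X=(X_1,\dots,X_J)$ is a sequence of layers. Each layer is a fixed permutation matrix, a Hadamard gate on one of the $m$ coordinates, or a \emph{table layer} $D_{X_j}$. A table may occur in several layers. We write $U(X)$ for the product of the layers. A \emph{probe} reads one entry $X_j(x)$.

Call the circuit \emph{$(Q,\theta)$-hard} if there are input distributions $\mu_0,\mu_1$ with two properties. First, $U(X)=(-1)^bI$ for every $X$ in the support of $\mu_b$. Second, for every adaptive randomized algorithm making at most $Q$ probes, the acceptance probabilities under $\mu_0$ and $\mu_1$ differ by at most $\theta$.

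\begin{theorem}\label{thm:sign}
There is an absolute constant $C_0$ such that, for all sufficiently large $m$ and $N=2^m$, some sign circuit on $\RR^N$ with at most $m^{C_0}$ layers and tables is $(N/m^{C_0},1/100)$-hard.
\end{theorem}

One clean qubit and one controlled run of the circuit determine $b$ with certainty. The classical hardness is built up in rounds. A round splits every table entry into $60$ shares and moves each share by a secret shift. The circuit performs these shifts exactly, by interference, while a classical algorithm pays many probes to learn any one of them. Giving each share its own shift would multiply the dimension. We therefore let a block of entries use a common shift, and we group the entries into blocks differently for each share. An expansion property then ensures that learning $O(Q)$ shifts exposes only $O(Q)$ entries. One round replaces $N/Q$ by at most $(N/Q)^{25/26}$ and multiplies the number of table layers by a constant, so $O(\log m)$ rounds suffice.

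\subsection{Quantum Advantage}
Table~\ref{tab} compares the bounds for the parameters of Theorem~\ref{thm:main}. The quantum guarantee covers every point cloud with these parameters, in every order.

\begin{table}[htb]
\caption{Streaming BNE for fixed $k$, bounded degree, constant density, points in $\{0,1\}^{O(\log n)}$, and $\eps=\delta=(\log n)^{-C}$.}\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Memory & Passes & Quantum depth\\
\hline
Algorithm~\ref{alg} & $O(\log n)$ qubits and bits & $\polylog(n)$ & $n\,\polylog(n)$\\
Storing the data & $O(n\log n)$ bits & $1$ & --\\
Any classical algorithm & at least $n/(p\log^Cn)$ bits & $p$ & --\\
\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Random access:}
In the query model, store each point together with its index. The list $W(\sigma)$ can then be computed with $O(D)$ queries, which replace the passes. For the parameters above, Algorithm~\ref{alg} uses $\polylog(n)$ queries and gates. Theorem~\ref{thm:main}(b) thus also gives an exponential advantage in time when coherent queries have unit cost.

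\paragraph{Precision:}
The precision has to tend to zero. For bounded degree and constant $\eps$, Elek~\cite{elek} estimates $\beta_k/n$ classically with a constant number of queries.

\begin{remark}[Rank estimation]
Applying Lemma~\ref{lem:matrix} below to Theorem~\ref{thm:sign} gives, for infinitely many $n$, a family of $n\times n$ matrices with entries $0,\pm1$ and at most four nonzeros in each row and column. Their nonzero singular values are at least $1/\polylog(n)$, and each entry depends on at most one table entry. Estimating their rank to within a suitable $n/\polylog(n)$ requires reading $n/\polylog(n)$ entries. At this accuracy, the nearly linear cost of classical stochastic rank estimation~\cite{us} is therefore optimal up to logarithmic factors.
\end{remark}

\section{Conclusion}
For bounded-degree Vietoris--Rips complexes of constant density in logarithmic dimension, with suitable inverse-polylogarithmic gap and precision, a quantum computer estimates Betti numbers while holding only a few points in superposition. A classical computer with polylogarithmically many passes needs memory within logarithmic factors of the whole data set. The constant $C$ that our proof gives is in the hundreds, so the separation is asymptotic. It remains open whether it holds with a single pass, with noisy gates, or on naturally occurring data. The DQC1-hardness of BNE for orders $k$ growing with $n$ is a separate question that we do not address.

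\appendix
\section{Construction of the Hard Circuits}\label{app:circuits}
This appendix proves Theorem~\ref{thm:sign}. We first build small circuits that hide a shift, and then use them to amplify hardness.

\subsection{Hidden Signs and Hidden Shifts}\label{app:gadget}
The first construction uses a hidden subspace, in the spirit of Simon's problem~\cite{simon}. Its product has the form of fourfold cyclic Forrelation~\cite{ji,zs}.

Write $z\in\FF^{2w+1}$ as $(z_0,z',z'')$, with $z_0\in\FF$ and $z',z''\in\FF^w$. A \emph{sign gadget for the bit $b$} is the following random pair of tables on $\FF^{2w+1}$. Choose an invertible matrix $L$ and functions $f_0,g_0:\FF^w\to\FF$, independently and uniformly, and put
\[
f(z)=(Lz)_0+f_0\big((Lz)'\big),\qquad g(z)=b\,(L^{-\top}z)_0+g_0\big((L^{-\top}z)''\big).
\]
Two distinct probes \emph{collide} if they use the same entry of $f_0$, or the same entry of $g_0$. Whether they collide depends only on $L$.

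\begin{lemma}\label{lem:gadget}
Let $H$ be the Hadamard transform on $2w+1$ bits.
\begin{itemize}
\item[(i)] $(D_fHD_gH)^2=(-1)^bI$.
\item[(ii)] Two fixed distinct probes collide with probability at most $2^{-w}$.
\item[(iii)] For fixed $b$ and $L$, probes without a collision return independent uniform bits.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P_L\ket z=\ket{Lz}$. Then $P_LH=HP_{L^{-\top}}$. Conjugation by $P_L$ therefore sends $D_f$ and $HD_gH$ to
\[
\sigma_z\otimes D_{f_0}\otimes I\qquad\text{and}\qquad\sigma_x^b\otimes I\otimes H'D_{g_0}H',
\]
where $\sigma_x,\sigma_z$ are Pauli matrices and $H'$ is the Hadamard transform on $w$ bits. These are involutions that commute up to the factor $(-1)^b$, which proves (i). For (ii), both $L$ and $L^{-\top}$ send a fixed nonzero vector to a uniform nonzero vector. The collision probability is thus at most $(2^{w+1}-1)/(2^{2w+1}-1)\leq2^{-w}$. Part (iii) holds because the probes use different entries of $f_0$ and $g_0$.
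\end{proof}

A \emph{shift gadget} is a pair of tables $F,G$ on $\FF^w\times\FF^{2w+1}$. Choose a uniform \emph{key} $h\in\FF^w$. Independently for each $u\in\FF^w$, let $F(u,\cdot),G(u,\cdot)$ be a sign gadget for the bit $\langle u,h\rangle$, with matrix $L_u$. Probes with different $u$ never collide. Let $H_1$ and $H_2$ be the Hadamard transforms on the two factors. By Lemma~\ref{lem:gadget}(i), the matrix $(D_FH_2D_GH_2)^2$ multiplies $\ket{u,z}$ by $(-1)^{\langle u,h\rangle}$. Consequently,
\begin{equation}\label{eq:shift}
H_1(D_FH_2D_GH_2)^2H_1\ket{u,z}=\ket{u+h,z}.
\end{equation}
The identity holds for every $z$. The gadget can therefore work on coordinates that the surrounding circuit already uses.

\subsection{Expanding Partitions}
The use of an expander to let many entries share a few secrets is borrowed from Siegel's hash functions~\cite{siegel}; see also~\cite{mt}. We need the following standard estimate.

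\begin{lemma}\label{lem:expand}
Suppose that $M\ge2$ divides $N$ and that $N/Q\geq16M^2$. There are partitions $\mathcal P_1,\dots,\mathcal P_{60}$ of an $N$-element set into blocks of size $M$ such that every set $A$ with $|A|\leq Q$ meets at least $30|A|$ blocks, counted over all the partitions.
\end{lemma}
\begin{proof}
Choose the partitions independently and uniformly. Fix $A$ of size $a$, where $1\le a\leq Q$, and put $\alpha=a/N$. In each partition, place the elements of $A$ one at a time. Call a placement a repeat if its block already contains an element of $A$. After $i<a$ placements, a repeat has conditional probability at most $i(M-1)/(N-i)\leq\alpha M$. If $A$ meets fewer than $30a$ blocks, then more than $30a$ of the $60a$ placements are repeats. This has probability at most
\[
2^{60a}(\alpha M)^{30a}=(4\alpha M)^{30a}\leq\alpha^{15a}.
\]
There are at most $(e/\alpha)^a$ sets of size $a$, and $\alpha\le1/64$. The total failure probability is at most $\sum_{a\geq1}(e\cdot64^{-14})^a<1$.
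\end{proof}

\subsection{Hardness Amplification}
\begin{lemma}\label{lem:amp}
Suppose that a sign circuit on $\RR^N$, with $J$ tables, $\lambda$ table layers and $T$ layers in all, is $(Q,\theta)$-hard. Assume that $Q\geq16$ is a power of two and that $\Lambda:=N/Q\geq\max\{J,2^{221}\}$. Then some sign circuit on $\RR^N$, with $180J$ tables, $540\lambda$ table layers and $T+O(m\lambda)$ layers, is $(q,\theta+4\cdot2^{-Q})$-hard, where $q$ is a power of two and $N/q\leq\Lambda^{25/26}$.
\end{lemma}
\begin{proof}
Let $c$ be the largest power of two with $c^{13}\leq\Lambda$. Then $c\geq2^{17}$ and $\Lambda<(2c)^{13}\leq c^{14}$. Set
\[
2^w=c^2,\qquad M=2^{3w+1}=2c^6,\qquad q=cQ/256 .
\]
Since $c/256\geq\sqrt{2c}>\Lambda^{1/26}$, we have $N/q\leq\Lambda^{25/26}$. Also $16M^2=64c^{12}\leq\Lambda$, so Lemma~\ref{lem:expand} provides partitions $\mathcal P_1,\dots,\mathcal P_{60}$ of $\FF^m$. Identify each of their blocks with $\FF^w\times\FF^{2w+1}$ in a fixed way.

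\emph{The new input.} Draw $X$ from $\mu_b$. For each triple $(j,i,B)$ with $j\leq J$, $i\leq60$ and $B\in\mathcal P_i$, draw an independent shift gadget on $B$. We call such a triple a \emph{box}. For fixed $(j,i)$, the gadgets together form tables $F_{j,i}$ and $G_{j,i}$. Their keys define an involution $\pi_{j,i}$ of $\FF^m$, which acts on each block by $(u,z)\mapsto(u+h,z)$.

Independently for each entry $(j,x)$, choose $60$ uniform bits subject to their sum being $X_j(x)$. These are its \emph{shares}. Store the $i$th share at position $\pi_{j,i}(x)$ of a table $Y_{j,i}$. The new input consists of all the tables $Y_{j,i},F_{j,i},G_{j,i}$, and we call its distribution $\mu_b'$. Every position of the new input belongs to exactly one box.

\emph{The new circuit.} Let $\Pi_{j,i}$ be the permutation matrix of $\pi_{j,i}$. Then
\begin{equation}\label{eq:replace}
D_{X_j}=\prod_{i=1}^{60}\Pi_{j,i}D_{Y_{j,i}}\Pi_{j,i}.
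\end{equation}
A fixed permutation takes the blocks of $\mathcal P_i$ to the subcubes in which only the last $3w+1$ coordinates vary. Index $F_{j,i}$ and $G_{j,i}$ in these coordinates. Then~\eqref{eq:shift} acts on all blocks at once, and implements $\Pi_{j,i}$ with four table layers and $O(m)$ other layers. Replace every table layer of the old circuit by~\eqref{eq:replace}. The product is unchanged, and the numbers of tables and layers are as stated.

\emph{Reduction to counting completed entries.} It suffices to consider a deterministic algorithm $\mathcal A$ that makes at most $q$ probes, all distinct. An entry $(j,x)$ is \emph{completed} when $\mathcal A$ has probed all its shares. Let $E$ be the event that at least $Q$ entries are completed. We will show that, for every fixed $X$,
\begin{equation}\label{eq:E}
\pr[E]\leq2\cdot2^{-Q}.
\end{equation}
This implies the lemma. Indeed, an algorithm with access to $X$ can simulate $\mathcal A$ by drawing all the gadgets itself. It answers a probe to a share with a fresh uniform bit, unless that probe completes an entry $(j,x)$. In that case it probes $X_j(x)$ and returns the forced value. It gives up if it would need more than $Q$ probes. The simulation is exact outside $E$, so the advantage of $\mathcal A$ is at most $\theta+4\cdot2^{-Q}$.

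\emph{An ideal experiment.} In the ideal experiment the gadgets are drawn as before, but all the tables $Y_{j,i}$ are uniform and independent of everything else. Completion is still defined by the positions $\pi_{j,i}(x)$. Fix the gadgets, and stop $\mathcal A$ at its $Q$th completion. Consider a sequence of answers that reaches this moment after $a$ probes to the tables $Y_{j,i}$. Its ideal probability is $2^{-a}$. Its real probability is $0$ or $2^{-(a-Q)}$, since exactly $Q$ of these answers are forced. Summing over sequences and averaging over the gadgets gives
\begin{equation}\label{eq:ideal}
\pr[E]\leq2^Q\,\pr_{\rm ideal}[E].
\end{equation}
From now on we work in the ideal experiment, and we fix the tables $Y_{j,i}$.

\emph{Few boxes are opened.} A box is initially \emph{closed}. It becomes \emph{open} when it receives its $(c+1)$st probe, counting all three of its tables, or when two probes to its gadget collide. The \emph{record} consists of the probes and answers so far, the moments at which boxes opened, and all the random choices in the open boxes.

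The event that a given record occurs is an intersection of events, one for each box. For a closed box with $a$ gadget probes, the event says that these probes have no collision and return specified bits. By Lemma~\ref{lem:gadget}(iii), its probability given $h$ and $(L_u)_u$ is $2^{-a}$ if there is no collision, and $0$ otherwise. This does not depend on $h$. Hence, conditionally on the record:
\begin{itemize}
\item the keys of the closed boxes are independent and uniform;
\item the matrices of a closed box have their original distribution, conditioned on the absence of a collision among its probes.
\end{itemize}
By Lemma~\ref{lem:gadget}(ii), a probe that is among the first $c$ in a closed box causes a collision with conditional probability at most
\[
\frac{c\cdot c^{-2}}{1-\binom c2c^{-2}}\leq\frac2c .
\]
The probability that at least $Q/2$ boxes open in this way is therefore at most
\[
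\binom q{Q/2}\left(\frac2c\right)^{Q/2}\leq\left(\frac{4eq}{cQ}\right)^{Q/2}=\left(\frac e{64}\right)^{Q/2}\leq4^{-Q}.
\]
At most $q/c\leq Q/2$ boxes receive more than $c$ probes. So, except with probability $4^{-Q}$, at most $Q$ boxes are open at the end.

\emph{Few entries are completed.} Condition on a final record with at most $Q$ open boxes. The record determines all the probed positions. Fix a set $A$ of $Q$ entries. Apply Lemma~\ref{lem:expand} to the entries of $A$ in each table $X_j$ separately. It shows that there are at least $30Q$ boxes $(j,i,B)$ for which some $(j,x)\in A$ has $x\in B$. At least $29Q$ of them are closed. In each of these, select one such $x$.

The position $\pi_{j,i}(x)$ is uniform among $c^2$ possibilities, of which at most $c$ were probed. These positions are independent across the closed boxes. Thus all the entries of $A$ are completed with probability at most $c^{-29Q}$. The number of sets $A$ is
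\[
\binom{JN}Q\leq(eJ\Lambda)^Q\leq(e\Lambda^2)^Q\leq(ec^{28})^Q .
\]
The conditional probability of $E$ is therefore at most $(e/c)^Q\leq4^{-Q}$. Altogether $\pr_{\rm ideal}[E]\leq2\cdot4^{-Q}$, and~\eqref{eq:ideal} gives~\eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Start with the circuit $D_{X_1}\cdots D_{X_{17}}$. Under $\mu_b$, let the tables be constant, with values that are uniform subject to their sum being $b$. This circuit is $(16,0)$-hard. Apply Lemma~\ref{lem:amp} for as long as $N/Q\geq\max\{J,2^{221}\}$. After $t$ rounds, $\log_2(N/Q)\leq(25/26)^tm$, so there are at most $26\ln m$ rounds. The final numbers of tables and layers are thus $m^{O(1)}$. The stopping rule gives $N/Q<\max\{J,2^{221}\}=m^{O(1)}$. Since $Q$ increases in every round, the final advantage is at most $4\sum_{Q\geq16}2^{-Q}<1/100$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
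We turn a circuit into a linear system, the system into a complex, and the complex into a point cloud. We then divide the points between two communicating players. Implicit constants in this appendix may depend on $k$.

\paragraph{From circuits to linear systems:}
We use a cyclic version of the Feynman--Kitaev clock~\cite{ksv}, rescaled to have integer coefficients.

\begin{lemma}\label{lem:matrix}
Let $T\geq2$. Suppose that each of $U_1,\dots,U_T$ is a signed permutation matrix or a one-bit Hadamard gate on $\RR^\nu$, and that $U_T\cdots U_1=(-1)^bI$. There is a $\nu T\times\nu T$ matrix $A$ with entries $0,\pm1$ such that:
\begin{itemize}
\item[(i)] each row has two or three nonzeros, and each column has at most four;
\item[(ii)] $A$ has nullity $\nu$ if $b=0$, and nullity $0$ if $b=1$;
\item[(iii)] every nonzero singular value of $A$ is at least $1/T$.
\end{itemize}
Once the positions of the Hadamard gates are fixed, row $(t,x)$ of $A$ depends only on row $x$ of $U_t$.
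\end{lemma}
\begin{proof}
Let $e_t\in\{0,1\}$ be the parity of the number of Hadamard gates among $U_1,\dots,U_t$. The full product is rational and nonzero, so $e_T=e_0=0$. The variables are vectors $u_t\in\RR^\nu$, with $t$ taken modulo $T$. Define the $t$th block of $Au$ to be
\[
\begin{cases}
u_t-U_tu_{t-1}&\text{if $U_t$ is a signed permutation},\\
u_t-\sqrt2\,U_tu_{t-1}&\text{if $U_t$ is a Hadamard gate and }e_t=1,\\
\sqrt2\,U_tu_t-u_{t-1}&\text{if $U_t$ is a Hadamard gate and }e_t=0.
\end{cases}
\]
This gives (i) and the last assertion. Substitute $u_t=2^{e_t/2}v_t$. Block $t$ becomes $v_t-U_tv_{t-1}$, multiplied by an orthogonal matrix and by $1$ or $\sqrt2$. So $A$ has the same nullity as the map $A_0:v\mapsto(v_t-U_tv_{t-1})_t$, and its singular values are at least those of $A_0$ divided by $\sqrt2$.

Now substitute $v_t=U_t\cdots U_1y_t$ for $0\leq t<T$. Up to orthogonal changes of basis, $A_0$ becomes $(I-Z_b)\otimes I_\nu$, where $Z_b$ is the cyclic shift on $\RR^T$ with one entry multiplied by $(-1)^b$. The matrix $Z_b$ is orthogonal, and its eigenvalues are the $T$ solutions of $\omega^T=(-1)^b$. The singular values of $A_0$ are therefore the numbers $|1-\omega|$, each repeated $\nu$ times. The nonzero ones are at least $2\sin(\pi/(2T))\geq2/T$. This proves (ii) and (iii).
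\end{proof}

\paragraph{From linear systems to complexes:}
The encoding of equations by glued manifolds is classical. Ding, Kyng, Probst Gutenberg and Zhang~\cite{dkpz} give a related reduction to boundary operators with control of the condition number. We need a version with bounded degree whose complex is determined by its graph.

Let $r=\max\{k,2\}$. For each column $v$ of $A$, take an oriented copy $\Sigma_v$ of the boundary of an $r$-simplex. For $a=2,3$, fix an oriented triangulated $r$-sphere with the interiors of $a$ vertex-disjoint $r$-simplices removed. For each row $e$ with $a$ nonzeros, take a copy $P_e$ of this model, called a \emph{piece}. Glue its boundary components by simplicial isomorphisms to the spheres $\Sigma_v$ with $A_{ev}\neq0$. Choose the orientations of these maps so that the fundamental chains satisfy
\begin{equation}\label{eq:piece}
\partial[P_e]=\sum_vA_{ev}[\Sigma_v].
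\end{equation}
Cells outside the boundary of a piece are called \emph{interior}. They remain distinct from all other cells. Finally, select one base vertex in each $\Sigma_v$. Join the base vertices by new edges that form a fixed bounded-degree expander, that is, a connected graph whose Laplacian gap is bounded below by an absolute constant~\cite{hlw}.

The result is a regular cell complex. Let $\Gamma(A)$ be its barycentric subdivision. The vertices of $\Gamma(A)$ are the cells, two of them are adjacent when one is a proper face of the other, and the simplices are exactly the cliques of this graph. The graph has bounded degree and $\Theta(\nu T)$ vertices, and $|S_k|=\Theta(\nu T)$.

\begin{lemma}\label{lem:complex}
For $A$ as in Lemma~\ref{lem:matrix}, the Betti number $\beta_r$ of $\Gamma(A)$ equals the nullity of $A$. Every nonzero eigenvalue of $\Delta_k$ is $\Omega(T^{-2})$.
\end{lemma}
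\begin{proof}
All chains are taken in the subdivision, where~\eqref{eq:piece} still holds. Every $r$-simplex lies in exactly one piece. Write an $r$-chain as
\[
z=\sum_ey_e[P_e]+z',
\]
with $z'$ orthogonal to every $[P_e]$. Each piece is a connected oriented manifold with boundary. A chain on it whose boundary vanishes on all interior $(r-1)$-simplices is therefore a multiple of $[P_e]$. On those simplices, $\partial z$ agrees with $\partial z'$. There are only two models of pieces, so summing over the pieces gives $\|z'\|=O(\|\partial z\|)$. The boundary map has bounded norm, and hence~\eqref{eq:piece} gives
\[
\|A^\top y\|\leq\|\partial(z-z')\|=O(\|\partial z\|).
\]
Thus $z$ is a cycle exactly when $z'=0$ and $A^\top y=0$. Since $A$ is square and there are no $(r+1)$-simplices, $\beta_r$ is the nullity of $A$. By Lemma~\ref{lem:matrix}(iii), $y$ is within $T\|A^\top y\|$ of $\ker A^\top$. So $z$ is within $O(T\|\partial z\|)$ of $\ker\partial_r$, and the nonzero singular values of $\partial_r$ are $\Omega(1/T)$. This proves the gap for $k\geq2$, where $\Delta_k=\partial_r^\top\partial_r$.

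For $k=1$, the nonzero spectrum of $\Delta_1$ is the union of those of $\partial_2^\top\partial_2$ and of the graph Laplacian. Let $f$ be a function on the vertices. Write $\bar f$ for its mean on the base vertices, and $\mathcal E(f)$ for the sum of its squared differences along edges. The expander, whose edges are now paths of length two, gives $\sum_{v\text{ base}}(f(v)-\bar f)^2=O(\mathcal E(f))$. Every vertex is joined to a base vertex by a path of bounded length. Since the degree is bounded, each edge and each base vertex lies on $O(1)$ of these paths. It follows that $\sum_v(f(v)-\bar f)^2=O(\mathcal E(f))$, where the sum is over all vertices. The graph is therefore connected, and its Laplacian gap is $\Omega(1)$.
\end{proof}

\paragraph{From graphs to point clouds:}
The next lemma is a Boolean form of an embedding of Frankl and Maehara~\cite{fm}.

\begin{lemma}\label{lem:embed}
A graph with $n_*\geq2$ vertices and degree at most $D\geq1$ is the neighbor graph, at some scale, of distinct points in $\{0,1\}^d$, where $d=O(D^2\log n_*)$.
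\end{lemma}
\begin{proof}
Partition the edges into $2D$ matchings, some possibly empty. Generate each coordinate independently as follows. Choose a uniform matching, give the two ends of each of its edges a common uniform bit, and give all other vertices their own uniform bits. Two vertices differ in this coordinate with probability $\frac12-\frac1{4D}$ if they are adjacent, and $\frac12$ otherwise. By Hoeffding's inequality and a union bound, for some $d=O(D^2\log n_*)$ there is an outcome in which every Hamming distance differs from its mean by less than $d/(8D)$. The points are then distinct, and the Euclidean scale $\rho$ with $\rho^2=(\frac12-\frac1{8D})d$ works.
\end{proof}

\paragraph{From queries to communication:}
We use the lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi. We state it for the inner product on $\FF^\kappa$, whose discrepancy is at most $2^{-\kappa/2}$.

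\begin{lemma}[{\cite[Theorem~1.2]{cfkmp}}]\label{lem:lift}
There is a constant $c_0$ such that the following holds. Let $\Phi$ be a partial Boolean function of $N_0$ bits, and let $\kappa\geq c_0\log N_0$. Alice holds $\alpha_1,\dots,\alpha_{N_0}\in\FF^\kappa$, and Bob holds $\gamma_1,\dots,\gamma_{N_0}\in\FF^\kappa$. Every public-coin protocol that computes $\Phi(\langle\alpha_1,\gamma_1\rangle,\dots,\langle\alpha_{N_0},\gamma_{N_0}\rangle)$ with error at most $0.4$ communicates $\Omega((Q_\Phi-O(1))\kappa)$ bits. Here $Q_\Phi$ is the randomized query complexity of $\Phi$ with error $0.4+2^{-\kappa/16}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the circuit of Theorem~\ref{thm:sign}, and define $\Phi(X)=b$ whenever $U(X)=(-1)^bI$. Put $\kappa=\lceil c_0\log(JN)\rceil$. Give Alice vectors $\alpha_{j,x}$ and Bob vectors $\gamma_{j,x}$ in $\FF^\kappa$, and let $X_j(x)=\langle\alpha_{j,x},\gamma_{j,x}\rangle$. A query algorithm for $\Phi$ with error $0.45$ distinguishes $\mu_0$ from $\mu_1$ with advantage at least $0.1$. For large $m$, Lemma~\ref{lem:lift} therefore shows that finding $b$ with error $0.4$ requires
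\begin{equation}\label{eq:comm}
\Omega(N/m^{C_0})\quad\text{bits of communication}.
\end{equation}

\emph{A circuit shared by the players.} Add one coordinate $z$, so that the dimension is $\nu=2N$. A \emph{switch layer} has one \emph{switch bit} $\eta(x)$ for each $x\in\FF^m$, and is of one of the two types
\[
\ket{x,z}\mapsto\ket{x,z+\eta(x)},\qquad\qquad\ket{x,z}\mapsto(-1)^{z\,\eta(x)}\ket{x,z}.
\]
For bits $a,g$ we have $(\sigma_x^a\sigma_z^g)^2=(-1)^{ag}I$. So $D_{X_j}\otimes I$ is a product of $4\kappa$ switch layers. Alice knows those of the first type, and Bob knows those of the second. Make this replacement in every table layer.

To handle random order, we split each switch bit further, as in the XOR technique of Assadi and Behnezhad~\cite{ab}. Replace each switch layer by $m^2$ consecutive layers of the same type. For each $x$, their $m^2$ switch bits form a \emph{group}. The group is drawn uniformly, subject to its sum being the original bit, and independently of all other groups. Its \emph{owner} is the player who knows that sum. Finally, pad with identity layers so that the number of layers is exactly $T=m^{C_1}$, for an absolute integer constant $C_1$. The product of the layers is still $(-1)^bI$.

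\emph{The point clouds.} Each setting of the switch bits with product $\pm I$ gives a matrix $A$ and a complex $\Gamma(A)$. A row of $A$ is either fixed, or has two nonzeros and depends on one switch bit. Each switch bit controls two rows.

Form a host cell complex that contains the spheres, the expander, the fixed pieces, and both alternative pieces for every controlled row. Its barycentric subdivision has bounded degree $D$ and $O(\nu T)$ vertices. Each $\Gamma(A)$ is the clique complex of an induced subgraph of the host graph. This subgraph is obtained by keeping the interior cells of just one alternative for each controlled row. The two alternatives are copies of the same model. Hence the number $n_m=\Theta(2^mm^{C_1})$ of vertices of $\Gamma(A)$, and its number of simplices of each order, do not depend on the switch bits.

Given a large $n$, choose the largest $m$ with $n_m\leq n$, so that $n=\Theta(n_m)$. Add $n-n_m$ isolated vertices to the host and to every $\Gamma(A)$. This does not change $\Delta_k$. Embed the host graph once by Lemma~\ref{lem:embed}. Let $\mathcal F_n$ consist of the images of the vertex sets of these complexes. Each complex is then the Vietoris--Rips complex of its point set. It has degree at most $D$ and density $\Omega(1)$, and it has gap $\Omega(T^{-2})$ by Lemma~\ref{lem:complex}.

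\emph{The Betti number determines the sign.} For $k\geq2$, we have $\beta_k=\nu$ if $b=0$, and $\beta_k=0$ if $b=1$. For $k=1$, the Euler characteristic and $\beta_0$ are the same for all members of $\mathcal F_n$, so $\beta_1-\beta_2$ is a known constant. In both cases, $\beta_k/|S_k|$ takes one of two known values according to $b$. These values differ by $\nu/|S_k|=\Omega(1/T)$. Since $m=\Theta(\log n)$, any $C>2C_1$ ensures, for large $n$, that the complexes have gap $\delta$ and that the two values differ by more than $2\eps$. An answer to BNE then determines $b$.

\emph{Proof of (a).} Arrange the points in $n$ \emph{slots}. A point common to all members of $\mathcal F_n$ has its own slot. For a controlled row, each interior cell of the model gives a slot, which holds one of two points according to the switch bit. Each switch bit controls $O(1)$ slots.

Using public coins, the players give every slot an independent uniform time in $[0,1]$. The stream is ordered by these times. Alice handles the slots with time below $1/2$, and Bob handles the rest. Call a switch bit \emph{private} if the owner of its group handles all its slots. These events are independent for different bits, and each has probability $\Omega(1)$. There are at most $NT$ groups, each with $m^2$ bits. For large $m$, with probability at least $0.99$, every group thus contains a private bit. If some group does not, the players output an arbitrary answer.

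Otherwise, they draw all the nonprivate bits with public coins. The owner of each group then draws its private bits uniformly, subject to the required sum. For every such choice of times, each group is uniform subject to its sum. The distribution of the point cloud is therefore the same for all these choices. It follows that, up to an event of probability $0.01$, the stream can be coupled with a random member of $\mathcal F_n$ of sign $(-1)^b$, presented in an independent uniform order.

Each player knows the points in all the slots that he or she handles. They run the streaming algorithm and send its memory to each other twice per pass. This finds $b$ with error at most $1/3+0.01<0.4$, using $O(ps)$ bits. By~\eqref{eq:comm},
\[
ps=\Omega(N/m^{C_0})=\Omega\big(n/(\log n)^{C_0+C_1}\big).
\]

\emph{Proof of (b).} Index the points by their slots, and let each player draw the groups that he or she owns. The host has bounded degree. The answer to a query is therefore determined by $O(1)$ switch bits, and the queried slot determines which bits these are. The players answer the query by exchanging these bits. By~\eqref{eq:comm}, the number of queries is $\Omega(n/(\log n)^{C_0+C_1})$.

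Both reductions use only the ability to tell the two values of $\beta_k$ apart. Taking $C>\max\{2C_1,\,C_0+C_1\}$ completes the proof.
\end{proof}

\end{document}
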